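\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coll}{Corollary}[section]
\newtheorem{lemm}{Lemma}[section]
\newtheorem{cond}{Condition}
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{rema}{Remark}[section]
\newcommand{\T}{^{\mathrm T}}
\newcommand{\cL}{\mathcal L}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cut}{cut}

\title{\bf The Price of Model Screening in Model Averaging for Generalized Additive Partial Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model averaging over all subsets of $p$ covariates is rarely feasible, so a list of models is first screened from the data. Optimality theory then assumes that the screen is asymptotically lossless, meaning that some weights on the list do as well as the best weights on all subsets. We study how long such a list must be. Consider generalized additive partial linear models with a well-conditioned design and a moderately growing number $p$ of optional linear covariates with local effects. Every lossless screen keeps exponentially many models, and under a Gaussian prior one explicit ordering is as good as any subexponential list. If at most $s$ effects are nonzero, $1\ll s\ll p$, and the dependence among covariates is summable, a square-root law holds: $\binom ps^{1/2+o(1)}$ models are necessary and sufficient to keep the best loss of order $s$, whereas model selection needs $\binom ps^{1+o(1)}$. For sparse Gaussian additive models with orthogonal components of dimension $d$, we find the exact asymptotic minimax trade-off between list size and loss. There, a lossless list of polynomial size exists if and only if $d/\log(p/s)\to\infty$. Arbitrarily weak dependence between components can make every ordering lossy, and every polynomial-time screen as well unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
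\end{abstract}

\section{Introduction}

A generalized additive partial linear model (GAPLM) describes the natural parameter of a response as a sum of smooth terms and linear terms. The analyst seldom knows which terms belong in the sum. Model averaging (MA) deals with this by fitting several candidates and combining them, with weights chosen by a Mallows criterion (Hansen, 2007) or by cross-validation (Hansen and Racine, 2012). Chen, Liao, Xu and Yang (2022) developed a multifold cross-validation version for GAPLMs and gave conditions under which its Kullback--Leibler (KL) loss is asymptotically that of the best weights.

With $p$ optional terms there are $2^p$ candidates, so in applications a screening step comes first (Yuan and Yang, 2005; Ando and Li, 2014; Zhang, Yu, Zou and Liang, 2016). Chen et al.\ (2022), for example, rank the covariates by distance correlation and keep $p$ nested models. To retain optimality relative to all subsets they assume that the screen is \emph{asymptotically lossless} (ALL): the list supports some weight vector, which may depend on the truth, that is nearly as good as the best all-subset weight vector. Zhang et al.\ (2016) use an assumption of the same kind. This assumption connects the method that is run with the benchmark that is claimed, so it matters whether any screen can satisfy it.

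Two lines of work come close to this question. Peng, Li and Yang (2025) and Peng (2025) proved, for Gaussian orthogonal designs, that no \emph{estimator} uniformly attains the optimal all-subset risk. That leaves the ALL property open, since it allows an oracle to choose the weights. Cui and Yang (2026) showed that under orthogonality a very short list suffices when the \emph{list} is also chosen by an oracle. Their data-driven search uses a separate validation sample and is compared with the oracle of the fitting subsample only. The ALL property lies between these two problems: the data choose the list, an oracle chooses the weights, and the benchmark uses the whole sample. We know of no earlier lower bound for it.

Our contributions are the following.
\begin{enumerate}
\item For GAPLMs with $p$ optional linear covariates, any well-conditioned design and local effects, a lossless screen must keep at least $e^{cp}$ models. For regular designs the growth condition is $p^2/n\to0$. Under a Gaussian prior we find the best loss available to a subexponential list and attain it with $p+1$ nested models. The construction rests on the fact that, for a full-rank design, every lasso, ridge or similarly penalized least squares estimate is an average of \emph{nested} least squares estimates.
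\item For $s$-sparse local effects, under summable dependence and a stronger growth condition, we prove a square-root law. A list of $\binom ps^{1/2+o(1)}$ models supports an average as good as the true model. With any smaller exponent, even oracle weights lose a factor of order $\log(p/s)$ in the worst case.
\item For sparse Gaussian additive models with orthogonal $d$-dimensional components, we give the minimax regret of screening at every exponent of the list size, with its sharp constant. Sorting is lossless if $d\gg\log(p/s)$, and no polynomial list is lossless otherwise. Without orthogonality, lossless screening is NP-hard even for large $d$.
\end{enumerate}

Section 2 sets up the problem. Section 3 treats linear terms and Section 4 treats spline components. Section 5 concludes. All proofs are in the Supplementary Material that follows it.

\section{Model Averaging and Model Screening}

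\subsection{Candidate Models and Loss}

The responses $y_1,\ldots,y_n$ are independent, with densities $\exp\{y\eta_i-b(\eta_i)\}$ relative to a fixed nondegenerate measure. A known dispersion parameter is absorbed into $y$ and $b$. The covariates are nonrandom. A matrix $Z$ of rank $D_0$ holds the terms that appear in every model, such as the intercept and the spline bases of established nonparametric effects. There are $p$ optional terms, with $n\times d$ design matrices $X_1,\ldots,X_p$. Linear terms have $d=1$.

For $S\subseteq\{1,\ldots,p\}$, let $\hat\eta_S$ be the maximum likelihood estimate of $\eta=(\eta_1,\ldots,\eta_n)\T$ in the column space of $Z$ and $(X_j)_{j\in S}$. It is defined arbitrarily if the maximum does not exist. A weight vector $w=(w_S)$ is a probability distribution on subsets. It gives the estimator $\hat\eta(w)=\sum_Sw_S\hat\eta_S$, whose KL loss, multiplied by two, is
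\[
L(w)=2\sum_{i=1}^n\big[b\{\hat\eta_i(w)\}-b(\eta_i)-b'(\eta_i)\{\hat\eta_i(w)-\eta_i\}\big].
\]
Put $L^*=\min_wL(w)$ and $\xi_n=\inf_wEL(w)$.

\subsection{Screens and Variable Importance}

\begin{defi}
A \emph{screen of size $N$} is a possibly randomized rule that maps the data to a list $\cL$ of at most $N$ subsets. Let $L(\cL)$ be the minimum of $L(w)$ over weights supported on $\cL$. The \emph{regret} of the screen is $\Delta=L(\cL)-L^*$.
\end{defi}

The ALL property of Chen et al.\ (2022) states that $\Delta=o_p(\xi_n)$. Since $L(\cL)$ uses the best weights, a lower bound for it applies to every method of choosing weights after screening, including cross-validation with any number of folds.

\begin{rema}
The optimality theorems of Chen et al.\ (2022) require $\xi_n$ to be much larger than the dimension $D$ of the full model. For Gaussian responses the full model alone has regret $O_p(D)$, so in that regime every list containing it is lossless. Our results concern the regime $\xi_n=O(D)$, where averaging can improve on the full model.
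\end{rema}

A main tool is the variable importance of the same authors,
\[
V_j=V_j(w)=\sum_{S\ni j}w_S.
\]
A short list cannot give high importance to the unknown active terms without giving importance to many inactive ones. Lemma \ref{count} makes this precise.

\section{Theoretical Results for Screening Linear Terms}

Let $d=1$ and $X=(X_1,\ldots,X_p)$. The true natural parameter is
\begin{equation}\label{truth}
\eta(\beta)=\eta^\circ+\nu+X\beta,\qquad \beta\in\mathcal B=\{\beta:\|\beta\|\le2\sqrt p\},
\end{equation}
where $\eta^\circ$ lies in the column space of $Z$ and $\nu$ is the spline approximation error. Write $B=\diag\{b''(\eta_i^\circ)\}$ and $\|v\|_B^2=v\T Bv$. We take $Z\T BX=0$. Replacing $X$ by its weighted residual on $Z$ achieves this and changes no candidate model. Put $G=X\T BX$. Let $h$ be the maximum of $\|v\|_\infty^2/\|v\|_B^2$ over the column space of $(Z,X)$. Let $G_S^-$ be the $p\times p$ matrix equal to $(G_{SS})^{-1}$ on $S\times S$ and zero elsewhere. Limits are taken as $n\to\infty$.

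\begin{cond}\label{c1}
The $\eta_i^\circ$ lie in a fixed compact subset of the interior of the natural parameter space, and $\|\nu\|\to0$.
\end{cond}
\begin{cond}\label{c2}
The eigenvalues of $G$ lie in $[1/\kappa,\kappa]$ for a fixed $\kappa$.
\end{cond}
\begin{cond}\label{c3}
$p\to\infty$, $D_0=O(p)$ and $hp\to0$.
\end{cond}

The requirement on $\nu$ holds with the undersmoothed splines used in Section 3.2 of Chen et al.\ (2022). Condition \ref{c2} puts $\beta_j$ on the scale of a $t$-statistic. Thus \eqref{truth} is a local model in the sense of Hjort and Claeskens (2003), while the mandatory effects may be of order one. Regular designs have $h=O\{(D_0+p)/n\}$, and then $hp\to0$ follows from $p^2/n\to0$. For Gaussian responses no condition on $h$ is needed in this section, because all Taylor remainders vanish.

\subsection{Lossless Screens Are Exponentially Large}

Let $\pi$ be the law $N(0,I_p)$ conditioned on $\mathcal B$, and put $\tau=\tr\{G(G+I)^{-1}\}$.

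\begin{theo}\label{dense}
Assume Conditions \ref{c1}--\ref{c3} and draw $\beta$ from $\pi$.
\begin{enumerate}
\item[(i)] For each $\epsilon>0$ there is $c_1=c_1(\epsilon,\kappa)>0$ such that every screen of size at most $e^{c_1p}$ satisfies $P\{L(\cL)\ge D_0+\tau-\epsilon p\}\to1$.
\item[(ii)] There are a list of at most $p+1$ nested models and weights $\hat w$ on it, both computed from the data, with $L(\hat w)=D_0+\tau+o_p(p)$.
\item[(iii)] There is $c_0=c_0(\kappa)>0$ such that $P(L^*\le D_0+\tau-c_0p)\to1$. This bound is reached by weights that depend on $\beta$ but not on $y$.
\end{enumerate}
Consequently, for some $c=c(\kappa)>0$ and every screen of size at most $e^{cp}$, there are nonrandom $\beta_n\in\mathcal B$ under which, with probability tending to one, $\Delta\ge cp$ and $L(\cL)/L^*$ is bounded away from one.
\end{theo}

So no choice of weights after such a screen is asymptotically optimal relative to all subsets throughout $\mathcal B$. The ALL property fails whenever $\xi_n=O(p)$, which is always so for Gaussian responses. Parts (i) and (ii) also support the practice of sorting and nesting: under $\pi$, a suitable ordering is as good as any list of size $e^{o(p)}$. The ordering comes from the next result.

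\begin{prop}\label{chain}
Let $G$ be positive definite and let $t,\gamma\in\mathbb R^p$ satisfy $\gamma_j(t-G\gamma)_j\ge0$ for all $j$. Then $\gamma$ is a convex combination of the vectors $G_S^-t$ over a nested family of subsets $S$. The family and the weights can be found by solving at most $p$ linear systems.
\end{prop}

\begin{rema}
The hypothesis holds for every local minimizer of $\gamma\T G\gamma/2-t\T\gamma+\mathrm{pen}(|\gamma_1|,\ldots,|\gamma_p|)$ whose penalty is nondecreasing in each argument. Otherwise a slight shrinkage of some $\gamma_j$ would lower the objective. This covers ridge regression, the lasso and SCAD. Leamer and Chamberlain (1976) wrote ridge estimates as averages of all $2^p$ subset estimates, and we use their identity for part (iii). The proof of Proposition \ref{chain} runs the steps of least angle regression (Efron et al., 2004) backwards.
\end{rema}

\subsection{The Square-Root Law}

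Let $\mathcal B_s$ consist of the vectors in $\mathcal B$ with at most $s$ nonzero entries, and put $\ell=\log(p/s)$. When $\ell\to\infty$ we have $\log\binom ps\sim s\ell$.

\begin{cond}\label{c4}
$s\to\infty$, $\ell\to\infty$, $D_0=O(s)$ and $hp^2/s\to0$.
\end{cond}
\begin{cond}\label{c5}
There is a symmetric matrix $\Gamma$ with bounded row sums such that $|G_{jk}|\le\Gamma_{jk}$ and $|(G_S^-)_{jk}|\le\Gamma_{jk}$ for all $j$, $k$ and $S$.
\end{cond}

Condition \ref{c5} is what we call summable dependence. It holds for $G=(\rho^{|j-k|})$ with any fixed $|\rho|<1$. Each $(G_{SS})^{-1}$ is then tridiagonal, and $\Gamma_{jk}=2|\rho|^{|j-k|}/(1-\rho^2)$ works. By a Neumann series it also holds when the absolute row sums of $G-I$ are at most a constant smaller than one.

The upper bound uses the following \emph{pooled screen}, which does not look at the data.
\begin{enumerate}
\item[(1)] Put $Q=\lceil\ell\sqrt{ps}\,\rceil$. Assign the covariates independently and uniformly to $Q$ pools.
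\item[(2)] Add to the list every union of at most $s$ pools.
\item[(3)] Carry out $R=\lceil Q/s\rceil$ independent rounds of steps (1) and (2).
\end{enumerate}

\begin{theo}\label{sparse}
Assume Conditions \ref{c1}, \ref{c2} and \ref{c4}.
\begin{enumerate}
\item[(i)] The pooled screen has size at most $\exp[\{1/2+o(1)\}s\ell]$. Uniformly on $\mathcal B_s$, it satisfies $L^*\le L(\cL)\le D_0+s+o_p(s)$.
\item[(ii)] Assume also Condition \ref{c5}, and fix $r<1/2$. There is $c>0$ such that, for every screen of size at most $e^{rs\ell}$, some sequence $\beta_n\in\mathcal B_s$ has $P\{L(\cL)\ge cs\ell\}\to1$.
\item[(iii)] If $L(\cL)$ is replaced by the loss of the best single model in $\cL$, then (ii) holds for every $r<1$.
\end{enumerate}
\end{theo}

The bound in (i) is the loss of a true model with $s$ optional covariates. The list of all supports shows that the exponent in (iii) is also sharp. Averaging therefore halves the exponent that selection requires.

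\begin{rema}
The reason for the square root is as follows. A single model pays about $m$ for $m$ spurious covariates. In an average whose members have different spurious covariates, each one has importance about $m/p$, and the total cost is $m^2/p$. Models of size nearly $\sqrt{ps}$ are therefore harmless, and one of them contains a given support with probability about $(s/p)^{s/2}$. Variance reduction by averaging random subsets is well known (LeJeune, Javadi and Baraniuk, 2020). Repeated random pooling is borrowed from group testing and sketching (Cormode and Muthukrishnan, 2005).
\end{rema}

\section{Screening Spline Components}

In this section the responses are Gaussian with unit variance, there is no mandatory part, and $\eta=\sum_jX_j\theta_j$ with $\theta_j\in\mathbb R^d$.

\subsection{The Exact Trade-off for Orthogonal Components}

Assume that $(X_1,\ldots,X_p)$ has orthonormal columns. Then $Y_j=X_j\T y=\theta_j+z_j$ with independent $z_j\sim N(0,I_d)$, and
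\[
L(w)=\sum_{j=1}^p\|V_jY_j-\theta_j\|^2,\qquad \xi_n=\sum_{j=1}^p\frac{d\|\theta_j\|^2}{d+\|\theta_j\|^2}.
\]
Let $\Theta_s$ be the set of $\theta$ with at most $s$ nonzero components, of any magnitude. For $\alpha\ge0$ define $J(x)=\{x-\alpha\log(1+x/\alpha)\}/2$, read as $x/2$ when $\alpha=0$. Let $x_\alpha>0$ solve $J(x)=1$, and put
\begin{equation}\label{Phi}
\Phi_\alpha(r)=\sup_{0<x<x_\alpha}(\alpha+x)\left(\frac{x}{\alpha+x}-\frac{2r}{1-J(x)}\right)_+^2 .
\end{equation}

\begin{theo}\label{exact}
In the orthogonal model, let $s\to\infty$, $\ell\to\infty$ and $d/\ell\to\alpha\in[0,\infty)$. Fix $r\in[0,1/2]$.
\begin{enumerate}
\item[(i)] For every screen with $\log N\le\{r+o(1)\}s\ell$ and every $\epsilon>0$, some sequence in $\Theta_s$ has $P[\Delta\ge\{\Phi_\alpha(r)-\epsilon\}s\ell]\to1$.
\item[(ii)] There is a screen, depending on $s$, with $\log N\le\{r+o(1)\}s\ell$ and
\[
\sup_{\Theta_s}E\Delta\le\{\Phi_\alpha(r)+o(1)\}s\ell .
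\]
For $r=1/2$ it satisfies $\sup_{\Theta_s}E\Delta=O(sd/\ell)$.
\end{enumerate}
\end{theo}

We call a screen \emph{lossless on $\Theta_s$} if $\Delta=o_p(sd)$ along every sequence in $\Theta_s$. Since $\sup_{\Theta_s}\xi_n=sd$, this is necessary for the ALL property to hold throughout $\Theta_s$. It is sufficient along every sequence with $\xi_n$ of order $sd$.

\begin{coll}\label{cor}
In the setting of Theorem \ref{exact}, a screen with $\log N\le\{r+o(1)\}s\ell$ that is lossless on $\Theta_s$ exists if and only if
\[
r\ge r^*(\alpha)=\frac12\sup_{0<x<x_\alpha}\frac{x\{1-J(x)\}}{\alpha+x}.
\]
\end{coll}

The exponent $r^*(\alpha)$ is always positive. It equals $1/2$ at $\alpha=0$, is about $0.22$ at $\alpha=1$, and tends to zero as $\alpha\to\infty$.

\begin{rema}
Lists of size polynomial in $p$ have $r=0$. For linear terms $\Phi_0(0)=2$, and $2s\log(p/s)$ is the minimax risk for estimating a sparse vector (Donoho et al., 1992). In the worst case, then, oracle weights on a polynomial list do no better than thresholding does with no oracle.
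\end{rema}

The remaining case $\alpha=\infty$ is settled by a block James--Stein rule of the kind studied by Cai (1999).

\begin{prop}\label{sort}
In the orthogonal model, let $1\le s\le p$ and $d/\log(ep/s)\to\infty$. The $p+1$ nested models obtained by sorting the $\|Y_j\|$ support data-driven weights $\hat w$ with $\sup_{\Theta_s}E\{L(\hat w)-L^*\}=o(sd)$.
\end{prop}

Apply Corollary \ref{cor} along subsequences. For $s,\ell\to\infty$, it follows that a screen of polynomial size can be lossless on $\Theta_s$ if and only if $d/\ell\to\infty$.

\subsection{Dependent Components}

Proposition \ref{sort} does not survive weak dependence. Let $W$ be the adjacency matrix of a 3-regular graph on $p$ vertices, and put
\begin{equation}\label{graph}
d=p^2,\quad n=pd,\quad (X_1,\ldots,X_p)=(I+\rho W)\otimes I_d,\quad \eta=\sqrt d\,\mathbf 1_p\otimes e_1 .
\end{equation}
Here $\xi_n\le pd$, and the condition number of the design tends to one as $\rho\to0$. A polynomial-time screen reads the design and polynomially many digits of $y$.

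\begin{theo}\label{hard}
There is $\rho_0>0$ such that the following hold in model \eqref{graph} for each rational $\rho\in(0,\rho_0)$, as $p\to\infty$.
\begin{enumerate}
\item[(i)] With probability tending to one, every nested list has $\Delta\ge\rho pd$.
\item[(ii)] Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time screen has $\Delta=o_p(pd)$ along every sequence of graphs.
\end{enumerate}
\end{theo}

The proof shows that, to first order in $\rho$, the best average gives equal weight to the two sides of a maximum cut of the graph.

\section{Conclusion}

When estimation error matters, lossless screening is a strong requirement. In the settings studied here it needs exponentially many models for dense linear effects, and at least the square root of the number of supports, on the exponential scale, for sparse ones. A short sorted list is lossless for large orthogonal spline components. For dense local effects, Theorem \ref{dense} gives a benchmark that a nested list does attain.

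Some limits should be stated. All our designs have full column rank in the optional terms, so $p>n$ is not covered. The constant \eqref{Phi} is proved only for orthogonal Gaussian components. Theorem \ref{sparse}(i) matches the true model, and we do not claim that it gives the ALL property under correlation. Finally, the upper bounds in Theorems \ref{sparse} and \ref{exact} concern the best weights on the list, as the ALL property does, and do not say that cross-validation finds them.

\appendix
\renewcommand{\thesection}{S}
\section{Supplementary Material: Proofs}

Below, $C$ and $c$ are positive constants that do not depend on $n$, and ``w.h.p.'' means with probability tending to one. If an event holds w.h.p.\ under a prior, then by averaging it holds w.h.p.\ along some nonrandom sequence of parameters. We use this without further comment.

\subsection{Two Lemmas}

In the setting of Section 3, put $\varepsilon=y-Ey$ and
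\[
t=X\T\{y-b'(\eta^\circ)\},\quad u=X\T\varepsilon,\quad \tilde\beta_S=G_S^-t,\quad \tilde\beta(w)=\sum_Sw_S\tilde\beta_S .
\]
On $\mathcal B$ we have $\|\eta(\beta)-\eta^\circ\|_\infty\le\|\nu\|+2\sqrt{\kappa hp}\to0$. So the $\varepsilon_i$ have bounded fourth moments and variances $\{1+o(1)\}B_{ii}$, uniformly. Given $\beta$, a quadratic form $\varepsilon\T A\varepsilon$ therefore has variance $O(\|A\|_F^2)$. In particular, if $A$ is $p\times p$ with bounded operator norm and $\|v\|=O(\sqrt p)$, both possibly depending on $\beta$, then
\begin{equation}\label{quad}
u\T Au=\tr(AG)+o_p(p),\qquad v\T u=o_p(p).
\end{equation}

\begin{lemm}\label{lin}
Assume Conditions \ref{c1} and \ref{c2}. Let $k\le p$ satisfy $k\to\infty$, $D_0=O(k)$ and $hp^2/k\to0$. Uniformly on $\mathcal B$, we have $\|t-G\beta-u\|=o(\sqrt k)$ and, uniformly in $w$,
\[
L(w)=\{1+o_p(1)\}\big\{D_0+\|\tilde\beta(w)-\beta\|_G^2\big\}+o_p(k).
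\]
\end{lemm}

\begin{proof}
Let $\mathcal C$ be the column space of $(Z,X)$. Let $\Pi$ and $\Pi_S$ be the $B$-orthogonal projections onto $\mathcal C$ and onto model $S$. For $v\in\mathcal C$ with $\|v\|_B=O(\sqrt p)$, Taylor's theorem gives
\begin{equation}\label{taylor}
\|b'(\eta^\circ+v)-b'(\eta^\circ)-Bv\|\le C\|v\|_\infty\|v\|=O(h^{1/2}p)=o(\sqrt k).
\end{equation}
Hence $e=B^{-1}\{y-b'(\eta^\circ)\}$ equals $X\beta+B^{-1}\varepsilon$ up to a vector of norm $o(\sqrt k)$. Since $t=X\T Be$, this proves the first claim. It also gives $\|\Pi e\|_B=O_p(\sqrt p)$.

Suppose $\|\Pi e\|_B\le A\sqrt p$ for a constant $A$. For $v\in\mathcal C$ with $\|v\|_B=3A\sqrt p$, the log-likelihood at $\eta^\circ+v$ minus that at $\eta^\circ$ is $e\T Bv-\{1/2+o(1)\}\|v\|_B^2<0$. By concavity, all the estimates exist and $v_S=\hat\eta_S-\eta^\circ$ satisfies $\|v_S\|_B\le3A\sqrt p$. The score equation $\Pi_SB^{-1}\{y-b'(\eta^\circ+v_S)\}=0$ and \eqref{taylor} give $\max_S\|v_S-\Pi_Se\|_B=o(\sqrt k)$.

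Now $\Pi_Se=\Pi_\emptyset e+X\tilde\beta_S$ and $\Pi_\emptyset X=0$. Thus, uniformly in $w$,
\[
\hat\eta(w)-\eta=\Pi_\emptyset B^{-1}\varepsilon+X\{\tilde\beta(w)-\beta\}+o_p(\sqrt k).
\]
The first two terms are $B$-orthogonal, and the first has squared norm $D_0+o_p(k)$. Finally, all coordinates of $\hat\eta(w)$ and $\eta$ are within $o_p(1)$ of those of $\eta^\circ$, so $L(w)=\{1+o_p(1)\}\|\hat\eta(w)-\eta\|_B^2$.
\end{proof}

\begin{lemm}\label{count}
Fix a list $\cL$ of at most $N$ subsets and a set $H$. Let $T$ be a random set such that the events $\{j\in T\}$, $j\in H$, are independent with probabilities at most $q$. For $\lambda,\zeta>0$, with probability at least $1-e^{-\zeta}$, every $w$ supported on $\cL$ satisfies
\[
\lambda\sum_{j\in H\cap T}V_j\le qe^\lambda\sum_{j\in H}V_j+\log N+\zeta .
\]
\end{lemm}

\begin{proof}
For each $S$ we have $E\exp(\lambda|S\cap H\cap T|)\le\exp(qe^\lambda|S\cap H|)$. Markov's inequality and a union bound give the claim for all point masses on $\cL$. Averaging these inequalities gives it for all $w$.
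\end{proof}

\subsection{Proof of Proposition \ref{chain}}

We show by induction on the support $S$ of $\gamma$ that the nested family can be taken inside $S$. Put $g=(t-G\gamma)_S$. If $S$ is empty or $g=0$, then $\gamma=G_S^-t$.

Otherwise let $\gamma(x)=G_S^-t+x(\gamma-G_S^-t)$ for $x\ge1$. This vector is supported in $S$, and $\{t-G\gamma(x)\}_S=xg$. Moreover,
\[
g\T\gamma(x)_S=g\T(G_S^-t)_S-x\,g\T(G_{SS})^{-1}g\to-\infty\qquad(x\to\infty).
\]
The left side is nonnegative as long as no coordinate has changed sign. So there is a first $x>1$ at which a coordinate in $S$ vanishes. At this point $\gamma(x)$ satisfies the hypothesis and has smaller support. The identity $\gamma=(1-1/x)G_S^-t+\gamma(x)/x$ completes the induction. \qed

\subsection{Proof of Theorem \ref{dense}}

We use Lemma \ref{lin} with $k=p$. The total variation distance between $\pi$ and $N(0,I)$ tends to zero, so limits in probability for functions of $\beta$ may be computed under $N(0,I)$. Put $M=(G+I)^{-1}$ and $m=Mt$. Then $m-\beta=M(u-\beta)+o(\sqrt p)$. By \eqref{quad} and its analogue for $\beta$,
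\begin{equation}\label{lln}
\begin{gathered}
\|m-\beta\|_G^2=\tau+o_p(p),\qquad \|m\|^2+\tr M=p+o_p(p),\\
t\T G^{-1}t=\tr G+p+o_p(p).
\end{gathered}
\end{equation}

\emph{Part (i).} Up to a term free of $\beta$, the log-likelihood on $\mathcal B$ is $t\T\beta-\beta\T G\beta/2+o(p)$. The remainder is uniform and does not involve $y$. By \eqref{lln} and Markov's inequality, $N(m,M)$ gives $\mathcal B$ mass at least $1/2$ w.h.p. On that event the posterior has density at most $e^{o(p)}$ relative to $N(m,M)$.

Condition on $y$ and on the list. Both $\|\tilde\beta_S\|_G^2$ and $\|m\|_G^2$ are at most $t\T G^{-1}t$, which is at most $(\kappa+2)p$ w.h.p. Also $GMG\preceq G$. So under $N(m,M)$ the variable $(\beta-m)\T G(\tilde\beta_S-m)$ is centered normal with variance at most $4(\kappa+2)p$. The posterior probability that it exceeds $\epsilon p/4$ for some $S\in\cL$ is at most
\[
N\exp\Big\{-\frac{\epsilon^2p}{128(\kappa+2)}+o(p)\Big\}.
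\]
This tends to zero for $c_1=\epsilon^2/\{256(\kappa+2)\}$. Hence w.h.p.\ every $w$ on $\cL$ satisfies
\[
\|\tilde\beta(w)-\beta\|_G^2\ge\|m-\beta\|_G^2-2(\beta-m)\T G\{\tilde\beta(w)-m\}\ge\tau-\epsilon p/2-o_p(p).
\]

\emph{Part (ii).} Fit the model $S=\emptyset$ and put $\hat B=\diag\{b''(\hat\eta_\emptyset)\}$. Define $\hat t=X\T\{y-b'(\hat\eta_\emptyset)\}$, and define $\hat G$ by $v\T\hat Gv=\min_a\|Xv-Za\|_{\hat B}^2$. Neither changes when $X$ is residualized on $Z$, so neither requires knowledge of $\eta^\circ$. Apply Proposition \ref{chain} to $\hat G$, $\hat t$ and $\gamma=(\hat G+I)^{-1}\hat t$, for which $\hat t-\hat G\gamma=\gamma$. This gives a nested list and weights $\hat w$.

By the proof of Lemma \ref{lin}, $\hat B_{ii}/B_{ii}\to1$ uniformly in probability, so $\|\hat G-G\|_{\rm op}=o_p(1)$. Also $\|\hat t-t\|=o_p(\sqrt p)$, by \eqref{taylor} and $X\T Bv_\emptyset=0$. Therefore $\max_S\|\hat G_S^-\hat t-\tilde\beta_S\|$ and $\|\gamma-m\|$ are $o_p(\sqrt p)$. Thus $\tilde\beta(\hat w)=m+o_p(\sqrt p)$, and \eqref{lln} applies.

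\emph{Part (iii).} For a positive diagonal matrix $\Lambda$,
\[
\det(G+\Lambda)=\sum_S\det(G_{SS})\prod_{j\notin S}\Lambda_{jj}.
\]
Differentiating in the entries of $G$ gives the Leamer--Chamberlain identity $(G+\Lambda)^{-1}=\sum_Sw_SG_S^-$, where the weights are proportional to the summands above.

Take $\Lambda=I+xD$ with $D=\diag(\cos\beta_j)$ and $0\le x\le1/2$, and put $M_x=(G+\Lambda)^{-1}$. By \eqref{quad}, these weights satisfy $\|\tilde\beta(w)-\beta\|_G^2=F(x)+o_p(p)$, where
\[
F(x)=\|(M_xG-I)\beta\|_G^2+\tr(M_xGM_xG).
\]
We have $F(0)=\tau+o_p(p)$, and $|F''|\le Cp$ on $\mathcal B$. With $A_1=GM^2$ and $A_2=GM$,
\[
F'(0)=2\sum_j\cos\beta_j\,\big\{(A_1\beta)_j(A_2\beta)_j-(A_1A_2)_{jj}\big\}.
\]
Under $N(0,I)$ we have $E\{(\beta_j^2-1)\cos\beta_j\}=-e^{-1/2}$, and all other terms of the expanded sum have mean zero. So
\[
EF'(0)=-2e^{-1/2}\sum_j(A_1)_{jj}(A_2)_{jj}\le-cp .
\]
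The gradient of $F'(0)$ in $\beta$ is the sum of $2(A_1DA_2+A_2DA_1)\beta$ and a vector whose entries have bounded second moments. The Gaussian Poincar\'e inequality gives $\operatorname{var}F'(0)=O(p)$. Hence $F(x)\le\tau-cxp+Cx^2p+o_p(p)$, where $c$ and $C$ depend only on $\kappa$. A small fixed $x$ proves (iii).

The last assertion follows from (i) and (iii) with $\epsilon=c_0/2$, since $D_0+\tau=O(p)$. \qed

\subsection{Proof of Theorem \ref{sparse}}

We use Lemma \ref{lin} with $k=s$. Let $T$ be the support of $\beta$.

\emph{Part (i).} The size is at most $R(eQ/s)^s=\exp[\{1/2+o(1)\}s\ell]$. In each round take the union of the pools that meet $T$, and give these $R$ models equal weights. For $j\notin T$, the count $RV_j$ is binomial with success probability at most $s/Q$. Therefore
\begin{equation}\label{pool}
EV_j^2\le(s/Q)^2+s/(QR)\le2(s/Q)^2,
\end{equation}
and $E\sum_{j\notin T}V_j^2\le2s/\ell^2$.

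Let $\Psi=I-G_T^-G$, which has bounded operator norm. The Schur complement of $G_{TT}$ in $G$ has eigenvalues at least $1/\kappa$. So for $S\supseteq T$, block inversion gives
\[
0\preceq G_S^--G_T^-\preceq\kappa\Psi\diag(1_{S\setminus T})\Psi\T .
\]
Average over the chosen models. The Frobenius norm is monotone on positive semidefinite matrices, so $A=\sum_Sw_SG_S^--G_T^-$ satisfies $\|A\|_F^2\le C\sum_{j\notin T}V_j^2$.

Since $G_S^-G\beta=\beta$ for $S\supseteq T$, we have $\tilde\beta(w)-\beta=G_T^-u+Au+o(\sqrt s)$. The matrix $A$ is independent of $u$, so $E\|Au\|_G^2=o(s)$. Finally $\|G_T^-u\|_G^2=u\T G_T^-u=|T|+o_p(s)$.

\emph{Part (ii).} Choose $\epsilon\in(0,1)$ with $2r+(1+4\kappa)\epsilon<1$. Include each $j$ in $T$ independently with probability $(1-\epsilon)s/p$, and condition on $|T|\le s$. This event has probability tending to one, and $|T|=\{1-\epsilon+o_p(1)\}s$. Put $\beta=a1_T$ with $a^2=\epsilon\ell$. Then $\beta\in\mathcal B_s$, because $s\ell\le p$.

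If $\|\tilde\beta(w)\|>2a\sqrt s$, then $\|\tilde\beta(w)-\beta\|^2\ge a^2s$ and there is nothing to prove. So consider only weights with $\|\tilde\beta(w)\|\le2a\sqrt s$. Let $H=\{j:|t_j|\ge1\}$.

\emph{Step 1: the total importance is small.} Since $\|t\|\le C\sqrt p$ w.h.p.,
\begin{equation}\label{mass}
\kappa^{-1}\sum_{j\in H}V_j\le\sum_Sw_S\,t\T G_S^-t=t\T\tilde\beta(w)\le Ca\sqrt{ps}.
\end{equation}

\emph{Step 2: the importance of $T$ is small.} Let $P$ be the joint law of $T$, $y$ and the list. Let $P_0$ be the law in which $T$ has the same prior but $y$ is generated independently from $\eta(0)$. Under $P$, w.h.p.,
\[
\log(dP/dP_0)=\beta\T u+\{1/2+o(1)\}\|\beta\|_G^2\le\kappa\epsilon s\ell .
\]
So an event of $P_0$-probability at most $2e^{-2\kappa\epsilon s\ell}$ has $P$-probability tending to zero. Under $P_0$, the set $T$ is independent of $(H,\cL)$. Apply Lemma \ref{count} with $q=e^{-\ell}$, $\lambda=\ell/2$ and $\zeta=2\kappa\epsilon s\ell$. Conditioning on $|T|\le s$ at most doubles the failure probability. By \eqref{mass}, $qe^\lambda\sum_HV_j\le Cas=o(s\ell)$. Thus w.h.p.\ under $P$, uniformly in the weights considered,
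\begin{equation}\label{imp}
\sum_{j\in H\cap T}V_j\le\{2r+4\kappa\epsilon+o(1)\}s .
\end{equation}

\emph{Step 3: small importance causes bias.} Put $u'=t-G\beta$ and
\[
\Xi_j=\sum_k\Gamma_{jk}\Big(|u_k'|+a\sum_{i\in T\setminus\{j\}}\Gamma_{ki}\Big).
\]
We have $E(|u_k|\mid T)\le C$, $\|u'-u\|=o(\sqrt s)$ and $P(i,j\in T)\le2(s/p)^2$ for $i\ne j$. The matrix $\Gamma$ has bounded row sums and bounded operator norm. Hence
\[
E\sum_{j\in T}\Xi_j\le Cs+Cas^2/p=o(as).
\]
For $j\in S$ we have $G_S^-Ge_j=e_j$, where $e_j$ is the $j$th coordinate vector. Writing $t=aGe_j+G(\beta-ae_j)+u'$, we obtain for every $S$ and every $j\in T$
\[
(\tilde\beta_S)_j\le a1\{j\in S\}+\Xi_j,\qquad |t_j-aG_{jj}|\le\Xi_j/\Gamma_{jj}\le\kappa\Xi_j .
\]
Since $a\to\infty$, the second bound gives $|T\setminus H|=o_p(s)$. The first bound and \eqref{imp} then give
\[
\sum_{j\in T}\{\beta_j-\tilde\beta_j(w)\}\ge\{1-2r-(1+4\kappa)\epsilon-o_p(1)\}as .
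\]
By Cauchy--Schwarz, $\|\tilde\beta(w)-\beta\|_G^2\ge cs\ell$ for all $w$ on $\cL$, w.h.p. Lemma \ref{lin} finishes the proof.

\emph{Part (iii).} Choose $\epsilon$ with $r+(1+2\kappa)\epsilon<1$. For a single model with $\|\tilde\beta_S\|\le2a\sqrt s$, the bound \eqref{mass} improves to $|S\cap H|\le\kappa\|\tilde\beta_S\|_G^2\le Cs\ell$. Take $\lambda=\ell-\log\ell$ in Step 2. The right side of \eqref{imp} becomes $\{r+2\kappa\epsilon+o(1)\}s$, and Step 3 applies as before. \qed

\subsection{Proof of Theorem \ref{exact} and Corollary \ref{cor}}

Let $T=\{j:\theta_j\ne0\}$, and let $V_j^*$ minimize $\|vY_j-\theta_j\|^2$ over $v\in[0,1]$. Every point of $[0,1]^p$ is an importance vector, so $V^*$ attains $L^*$. Since $V_j^*Y_j$ is the projection of $\theta_j$ onto a segment containing $Y_j$,
\begin{equation}\label{proj}
L(w)-L^*\ge\sum_j(V_j-V_j^*)^2\|Y_j\|^2,\qquad(1-V_j^*)\|Y_j\|\le\|z_j\| .
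\end{equation}
Also $V_j^*=0$ off $T$, and $L^*\le\sum_{j\in T}\|z_j\|^2$.

Put $\omega(v)=-\log P(\chi_d^2\ge v)$ and $\omega_j=\omega(\|Y_j\|^2)$. For $j\notin T$, the variable $\omega_j$ is standard exponential. The inequalities $P(\chi_1^2\ge v)\le P(\chi_d^2\ge v)\le2^{d/2}e^{-v/4}$ give
\begin{equation}\label{tails}
\omega_j-C\le\|Y_j\|^2\le4\omega_j+2d .
\end{equation}
For $x>0$ we have $\omega\{(\alpha+x)\ell\}/\ell\to J(x)$. For $\alpha>0$ this is Cram\'er's theorem. For $\alpha=0$ it follows from the Chernoff bound and comparison with $\chi_1^2$. Hence, if $\|\theta_j\|^2/\ell\to x\in(0,\infty)$, then in probability
\begin{equation}\label{limits}
\frac{\|Y_j\|^2}{\ell}\to\alpha+x,\quad\frac{Y_j\T\theta_j}{\ell}\to x,\quad V_j^*\to\frac{x}{\alpha+x},\quad\frac{\omega_j}{\ell}\to J(x).
\end{equation}
If $\|\theta_j\|^2/\ell\to\infty$, then $\omega_j/\ell\to\infty$ in probability.

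\emph{Part (i).} Fix $x\in(0,x_\alpha)$, write $J=J(x)$, and take $0<\delta<\min\{J/2,(1-J)/4\}$. Include each $j$ in $T$ independently with probability $(1-\delta)s/p$. For $j\in T$, draw $\theta_j$ uniformly from the sphere of radius $\sqrt{x\ell}$. Then $|T|=\{1-\delta+o_p(1)\}s$, so $\theta\in\Theta_s$ w.h.p.

Let $H=\{j:|\omega_j-J\ell|\le\delta\ell\}$. By \eqref{limits}, $|T\setminus H|=o_p(s)$. Since $E|H|\le s+pe^{-(J-\delta)\ell}$, we have $|H|\le se^{(1-J+2\delta)\ell}$ w.h.p.

The likelihood ratio of $Y_j$ for $j\in T$ against $j\notin T$ is a nondecreasing function of $\|Y_j\|$ with null mean one. It is therefore at most $e^{\omega_j}$. The part of $y$ orthogonal to the design is independent of $(\theta,Y)$. So, given $y$ and the list, the events $\{j\in T\}$ are independent, and for $j\in H$ their probabilities are at most $q=2e^{-(1-J-\delta)\ell}$.

Since $L^*\le(\alpha+1)s\ell$ w.h.p., it suffices to consider weights with $L(w)\le\{\Phi_\alpha(r)+\alpha+1\}s\ell$. For these,
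\[
\sum_jV_j^2\|Y_j\|^2\le2L(w)+2\sum_j\|\theta_j\|^2\le Cs\ell .
\]
By \eqref{tails}, $\|Y_j\|^2\ge c\ell$ on $H$. Hence $\sum_HV_j^2\le Cs$, and Cauchy--Schwarz gives $\sum_HV_j\le Cse^{\{(1-J)/2+\delta\}\ell}$.

Apply Lemma \ref{count} conditionally, with $\lambda=\{(1-J)/2-2\delta\}\ell$ and $\zeta=s$. Then $qe^\lambda\sum_HV_j\le Cs$. Uniformly in these weights, therefore,
\[
\frac1{|T|}\sum_{j\in T}V_j\le\bar v+o_p(1),\qquad\bar v=\frac{2r}{(1-\delta)(1-J-4\delta)} .
\]
The limits \eqref{limits} hold to within $o(1)$ for all but $o_p(s)$ indices in $T$. By \eqref{proj} and Jensen's inequality,
\[
\frac{L(w)-L^*}{s\ell}\ge(1-\delta)(\alpha+x)\Big(\frac{x}{\alpha+x}-\bar v\Big)_+^2-o_p(1).
\]
Choose $x$ nearly optimal in \eqref{Phi}, and then $\delta$ small.

\emph{Part (ii).} Suppose $r>0$. The case $r=0$ follows by letting $r$ decrease to zero slowly, since $\Phi_\alpha(r)\le\Phi_\alpha(0)$.

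\emph{Step 1: the screen.} Put $K=\lceil\ell\rceil$, and give component $j$ the level $k_j=\min(\lfloor\omega_j\rfloor,K)$. For each level $k=0,\ldots,K$, create $Q_k=\lceil K^2se^{(K-k)/2}\rceil$ pools. Each pool and each component of level $k$ has \emph{cost} $(K-k)/2$. In each of $R=\lceil Q_0/s\rceil$ independent rounds, assign the components independently and uniformly to pools of their own level. List all unions of at most $s$ pools from one round whose total cost is at most $rsK+K/2$.

The sum of $e^{-\mathrm{cost}}$ over the pools is $\Omega\le2(K+1)K^2s$. Hence
\[
N\le Re^{rsK+K/2}\sum_{i\le s}\frac{\Omega^i}{i!}\le Re^{rsK+K/2}(e\Omega/s)^s\le\exp[\{r+o(1)\}s\ell].
\]

\emph{Step 2: the weights.} Define
\[
V_j^\circ=\min\{V_j^*,\,2rK/(K-k_j)\},
\]
with $V_j^\circ=V_j^*$ when $k_j=K$. The vector $V^\circ$ vanishes off $T$ and lies in the polytope $\{v\in[0,1]^T:\sum_jv_j(K-k_j)/2\le rsK\}$. A vertex of this polytope has at most one fractional coordinate. Round that coordinate at random, preserving its mean. This shows that $V^\circ$ is the mean indicator of a random set $T'\subseteq T$ of cost at most $rsK+K/2$.

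Pick a round uniformly and independently of $T'$, and take the union of the pools that meet $T'$. This set is on the list, and we let $w$ be its distribution. Then
\[
0\le V_j(w)-V_j^\circ\le(1-V_j^\circ)F_j,
\]
where $F_j$ is the fraction of rounds in which $j$ shares a pool with a member of $T\setminus\{j\}$. As in \eqref{pool}, $E(F_j^2\mid y)\le2(s/Q_{k_j})^2\le2K^{-4}e^{k_j-K}$.

\emph{Step 3: the error from pooling.} Let $U=\sum_j\{V_j(w)-V_j^\circ\}^2\|Y_j\|^2$. For $j\notin T$, \eqref{tails} gives
\[
E(\|Y_j\|^2e^{k_j})\le\int_0^\infty(4v+2d)e^{\min(v,K)-v}\,dv\le CK(K+d).
\]
Since $pe^{-K}\le s$, these indices contribute at most $Cs(K+d)/K^3$ to $EU$. For $j\in T$, the quantity $(1-V_j^\circ)^2\|Y_j\|^2$ is at most $\|z_j\|^2$ if $k_j=K$, by \eqref{proj}. Otherwise it is at most $4K+2d$, by \eqref{tails}. These indices contribute at most $Cs(K+d)/K^4$. Thus $EU=O(sd/K^2)$ uniformly on $\Theta_s$.

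Let $L^\circ$ be the loss at $V^\circ$. By the triangle and Cauchy--Schwarz inequalities,
\begin{equation}\label{total}
E\Delta\le E(L^\circ-L^*)+2(EL^\circ\,EU)^{1/2}+EU .
\end{equation}
If $r=1/2$, then $V^\circ=V^*$ and $EL^\circ\le sd$. This gives $E\Delta=O(sd/\ell)$.

\emph{Step 4: the error from capping.} Write $L^\circ-L^*=\sum_{j\in T}g_j$, where
\[
g_j=\|V_j^\circ Y_j-\theta_j\|^2-\|V_j^*Y_j-\theta_j\|^2 .
\]
If $k_j=K$, then $g_j=0$. Otherwise $g_j\le2(4K+2d)+2\|z_j\|^2$. So $g_j/\ell$ is uniformly integrable over $n$ and $\theta_j$. Consider any subsequence along which $\|\theta_j\|^2/\ell\to x\in[0,\infty]$.
\begin{itemize}
\item If $x=0$, then $0\le V_j^\circ\le V_j^*$ and convexity give $g_j\le\|\theta_j\|^2=o(\ell)$.
\item If $0<x<x_\alpha$, then by \eqref{limits} $g_j/\ell$ converges in probability to the expression under the supremum in \eqref{Phi}.
\item If $x\ge x_\alpha$, then $k_j/K\to1$ in probability, so $g_j=0$ w.h.p.
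\end{itemize}
Hence $\limsup_n\sup_{\theta_j}Eg_j/\ell\le\Phi_\alpha(r)$. It follows that $EL^\circ=O(s\ell)$, and \eqref{total} proves (ii).

\emph{Corollary \ref{cor}.} We have $\Phi_\alpha(r)=0$ exactly when $r\ge r^*(\alpha)$. Necessity follows from (i), because $sd=O(s\ell)$. For $\alpha>0$, sufficiency follows from the first claim of (ii). For $\alpha=0$, it follows from the second claim. \qed

\subsection{Proof of Proposition \ref{sort}}

Put $\delta=\{\log(ep/s)/d\}^{1/4}\to0$ and $\hat V_j=\{1-(1+\delta)d/\|Y_j\|^2\}_+$. This is nondecreasing in $\|Y_j\|$, so it is the importance vector of weights on the sorted list.

We have $P\{\chi_d^2>(1+\delta)d\}\le e^{-d\delta^2/8}$. By Cauchy--Schwarz, the indices outside $T$ contribute at most $2pd\,e^{-d\delta^2/16}$ to the expected loss. This is $o(sd)$, because $d\delta^2/\log(ep/s)\to\infty$.

For $j\in T$ we have $\|\hat V_jY_j-Y_j\|\le\min(\|Y_j\|,2d/\|Y_j\|)\le\sqrt{2d}$. So the losses of $\hat V_jY_j$ and $V_j^*Y_j$, divided by $d$, are uniformly integrable. Suppose $\|\theta_j\|^2/d\to x\in[0,\infty]$ along a subsequence. If $x<\infty$, both normalized losses tend in probability to $x/(1+x)$, by the law of large numbers. If $x=\infty$, the first tends to one. The second is then at least $\{\|z_j\|^2-(z_j\T Y_j)^2/\|Y_j\|^2\}/d$, which also tends to one. Thus the expected difference of the two losses is $o(d)$, uniformly in $\theta_j$. \qed

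\subsection{Proof of Theorem \ref{hard}}

View $y$ as the $p\times d$ matrix $\sqrt d\,\mathbf 1e_1\T+\mathcal Z$, where $\mathcal Z$ has independent standard normal entries. Model $S$ has fit $P_Sy$, where $P_S$ projects onto the columns of $I+\rho W$ indexed by $S$. Put $A=\sum_Sw_SP_S$. We have $\|A\|_{\rm op}\le1$, $\|\mathcal Ze_1\|=O_p(\sqrt p)$ and $\|\mathcal Z\mathcal Z\T/d-I\|_{\rm op}=o_p(1)$. Therefore, uniformly in $w$ and in the graph,
\[
L(w)/d=F(w)+o_p(p),\qquad F(w)=\|(I-A)\mathbf 1\|^2+\|A\|_F^2 .
\]

Let $D_S=\diag(1_S)$. Since $\|W\|_{\rm op}\le3$, expansion of the projection gives
\[
P_S=D_S+\rho(WD_S+D_SW-2D_SWD_S)+O(\rho^2)
\]
in operator norm, with an absolute constant. The matrix in parentheses is the adjacency matrix of the edges between $S$ and its complement, and it has zero diagonal. Let $\cut(S)$ count these edges. Let $c_j\in[0,3]$ be the $w$-average of the number of them that meet vertex $j$. Then
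\begin{align}
F(w)&=\sum_j\big\{(1-V_j-\rho c_j)^2+V_j^2\big\}+O(\rho^2p)\nonumber\\
&=\frac p2-2\rho\sum_Sw_S\cut(S)+2\sum_j\Big(V_j-\frac12+\frac{\rho c_j}2\Big)^2+O(\rho^2p).\label{cut}
\end{align}
Let $\mu$ be the size of a maximum cut. There are $3p/2$ edges, so $\mu\ge3p/4$. Equal weights on the two sides of such a cut give
\begin{equation}\label{best}
L^*/d\le p/2-2\rho\mu+C\rho^2p+o_p(p).
\end{equation}

\emph{Part (i).} On a nested list, the edge $\{j,k\}$ is cut with total weight $|V_j-V_k|$. So $\sum_Sw_S\cut(S)\le3\sum_j|V_j-1/2|$. Minimizing over each $V_j$ in \eqref{cut} gives $F(w)\ge p/2-C\rho^2p$. By \eqref{best}, $\Delta/(pd)\ge3\rho/2-C\rho^2-o_p(1)$, which proves (i) for small $\rho$.

\emph{Part (ii).} By \eqref{cut} and \eqref{best}, every list satisfies
\[
\max_{S\in\cL}\cut(S)\ge\mu-C\rho p-\Delta/(2\rho d)-o_p(p).
\]
Berman and Karpinski (1999) proved that, for some $\epsilon_0>0$, it is NP-hard to find a cut of size at least $(1-\epsilon_0)\mu$ in a 3-regular graph. Take $\rho_0$ so small that $C\rho_0<\epsilon_0/2$. Given a graph, the rounded data of model \eqref{graph} can be simulated in polynomial time, with total variation error $o(1)$. Run the screen and return the largest cut on its list, which has polynomial length. If $\Delta=o_p(pd)$ along every sequence of graphs, this cut has size at least $(1-\epsilon_0)\mu$ w.h.p., uniformly over graphs. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. \qed

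\section*{References}
\begin{description}\small
\item Ando, T. and Li, K.-C. (2014). A model-averaging approach for high-dimensional regression. \emph{J. Amer. Statist. Assoc.} 109, 254--265.
\item Berman, P. and Karpinski, M. (1999). On some tighter inapproximability results. \emph{Proc. ICALP}, Lecture Notes in Computer Science 1644, 200--209.
\item Cai, T. T. (1999). Adaptive wavelet estimation: a block thresholding and oracle inequality approach. \emph{Ann. Statist.} 27, 898--924.
\item Chen, Z., Liao, J., Xu, W. and Yang, Y. (2022). Multifold cross-validation model averaging for generalized additive partial linear models. arXiv preprint.
\item Cormode, G. and Muthukrishnan, S. (2005). An improved data stream summary: the count-min sketch and its applications. \emph{J. Algorithms} 55, 58--75.
\item Cui, B. and Yang, Y. (2026). Non-nested least-squares model averaging: oracle improvement and adaptive candidate model construction. arXiv:2611.40981.
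\item Donoho, D. L., Johnstone, I. M., Hoch, J. C. and Stern, A. S. (1992). Maximum entropy and the nearly black object. \emph{J. Roy. Statist. Soc. B} 54, 41--81.
\item Efron, B., Hastie, T., Johnstone, I. and Tibshirani, R. (2004). Least angle regression. \emph{Ann. Statist.} 32, 407--499.
\item Hansen, B. E. (2007). Least squares model averaging. \emph{Econometrica} 75, 1175--1189.
\item Hansen, B. E. and Racine, J. S. (2012). Jackknife model averaging. \emph{J. Econometrics} 167, 38--46.
\item Hjort, N. L. and Claeskens, G. (2003). Frequentist model average estimators. \emph{J. Amer. Statist. Assoc.} 98, 879--899.
\item Leamer, E. E. and Chamberlain, G. (1976). A Bayesian interpretation of pretesting. \emph{J. Roy. Statist. Soc. B} 38, 85--94.
\item LeJeune, D., Javadi, H. and Baraniuk, R. G. (2020). The implicit regularization of ordinary least squares ensembles. \emph{Proc. AISTATS}.
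\item Peng, J. (2025). Mallows-type model averaging: non-asymptotic analysis and all-subset combination. arXiv:2505.02637.
\item Peng, J., Li, Y. and Yang, Y. (2025). On optimality of Mallows model averaging. \emph{J. Amer. Statist. Assoc.}; arXiv:2309.13239.
\item Yuan, Z. and Yang, Y. (2005). Combining linear regression models: when and how? \emph{J. Amer. Statist. Assoc.} 100, 1202--1214.
\item Zhang, X., Yu, D., Zou, G. and Liang, H. (2016). Optimal model averaging estimation for generalized linear models and generalized linear mixed-effects models. \emph{J. Amer. Statist. Assoc.} 111, 1775--1790.
\end{description}

\end{document}
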